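# Switching Signals for Which ISS of Impulsive Switched Systems Has a Lyapunov Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider impulsive switched systems with time-invariant, locally Lipschitz modes under a fixed switching signal. We ask for which signals input-to-state stability (ISS) from the initial time guarantees a decreasing time-varying ISS-Lyapunov function. The guarantee holds for all such systems exactly when the signal is periodic. It holds for all systems with additive disturbances in every flow and jump equation exactly when the signal is uniformly recurrent. For linearly bounded systems, exponential ISS guarantees an exponential ISS-Lyapunov function exactly when the dwell times are bounded and a combinatorial quantity, the restart rate of the signal, is zero. Sturmian signals have this property, and along them every linear ISS system is uniformly exponentially ISS. Two Sturmian schedules running in parallel can lack it.

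## I. Introduction

An impulsive switched system follows one of several flows and undergoes a jump whenever a dwell interval ends. In scheduled and sampled-data control, the order and duration of these intervals are fixed in advance. It is then natural to study input-to-state stability (ISS) along that one signal, with a Lyapunov function that depends on time.

Ahmed, Bachmann and Trenn [1] develop this approach. They define ISS by an estimate from the time $t_0$ at which the signal starts. They state that, for any given signal, ISS implies the existence of a decreasing ISS-Lyapunov function [1, Def. 2, Thm. 13]. Such a function, however, yields one estimate for *all* initial times. The underlying converse theorem for impulsive systems, as presented in [2], assumes this uniformity.

Without uniformity, the converse needs a hypothesis on the signal. For example, alternate $\dot x=-x$ for one time unit with $\dot x=0$ for longer and longer times. The resulting system is ISS from $t_0$, but not uniformly.

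This suggests a question about the signal alone:

*Along which switching signals does every ISS system with time-invariant modes have a decreasing ISS-Lyapunov function?*

We answer it for three classes of systems. The signal is arbitrary and may use infinitely many modes. Table I summarizes the answers, under the regularity assumptions of Section II.

| Systems | Implication | It holds for the whole class if and only if the signal |
|---|---|---|
| all | ISS ⇒ ISS-Lyapunov function | is periodic (Thm. 7) |
| with additive disturbances in flows and jumps | ISS ⇒ ISS-Lyapunov function | is uniformly recurrent (Thm. 10) |
| linearly bounded | exponential ISS ⇒ exponential ISS-Lyapunov function | has bounded dwell times and zero restart rate (Thm. 11) |

*Table I. Summary of the results.*

The restart rate measures how often one must return to the beginning of the signal in order to reproduce an arbitrary later stretch of it. We have not found these characterizations in the literature. They relate to earlier work as follows.

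- Massera [3] showed that asymptotic stability of periodic equations is uniform, and the sufficiency part of Theorem 7 is his argument adapted to ISS. Conley and Miller [4] constructed an almost periodic equation for which uniformity fails. We obtain a counterexample for *every* nonperiodic signal. For finitely many modes and dwell times in a compact positive range, Theorem 9 gives a smooth planar counterexample without jumps whenever the signal is not eventually periodic.
- Using inputs to obtain uniform stability goes back to Perron's linear theory [5]. Combining uniform stability with recurrence is classical for almost periodic equations [6]. Theorem 10 joins these ideas for nonlinear ISS and shows that uniform recurrence is also necessary.
- Lenz [7] and Damanik and Lenz [8] characterized the convergence of subadditive averages on minimal, uniquely ergodic subshifts over a finite alphabet. Maximal growth along the prefixes of one word occurs as a hypothesis in [9, Prop. 5.30]. Our condition concerns a single signal and requires neither a finite alphabet nor the existence of frequencies. Its necessity is witnessed by finite-dimensional systems.
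- Converse theorems such as [2] and the recent [10] start from uniform stability. We determine when the signal supplies that hypothesis.

The counterexamples for Table I use noninvertible jumps and are in general nonlinear. For linear systems we obtain sufficient conditions only.

Section II fixes the setting. Sections III–V prove the three characterizations. Section VI gives tests for the restart rate and treats Sturmian signals. Section VII concludes, and the Appendix contains the converse lemma that we use.

## II. Preliminaries and Problem Formulation

We write $|\cdot|$ for the Euclidean norm and $\|u\|$ for the supremum norm. The classes $\mathcal P$, $\mathcal K_\infty$ and $\mathcal{KL}$ are as in [1]. We use the following standard fact.

**(KL)** Let $b:[0,\infty)^2\to[0,\infty)$ be nondecreasing in its first argument and nonincreasing in its second. If $b(r,0)\to0$ as $r\to0$, and $b(r,t)\to0$ as $t\to\infty$ for each $r$, then $b$ is bounded by a $\mathcal{KL}$ function.

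**Definition 1.** Let $\mathcal M$ be a set of modes. A *switching signal* is a sequence $\sigma=(a_i)_{i\ge0}$ of *letters* $a_i=(p_i,\theta_i)\in\mathcal M\times(0,\infty)$ with $\sum_i\theta_i=\infty$. We put $t_0=0$, $t_{i+1}=t_i+\theta_i$, $\sigma(t)=p_i$ on $[t_i,t_{i+1})$, and $\bar\theta=\sup_i\theta_i$.

We allow $p_{i+1}=p_i$, so impulsive systems with one mode are included. A *system* has the form

$$
\Sigma:\quad
\begin{cases}
\dot x(t)=f_{p_i}(x(t),u(t)), & t\in[t_i,t_{i+1}),\\
x(t_{i+1})=g_{p_i}\big(x(t_{i+1}^-),u(t_{i+1}^-)\big),
\end{cases}
$$

with state and input of any finite dimension. We always assume:

- **(A1)** The maps $f_p,g_p$ vanish at $(0,0)$ and are Lipschitz on bounded sets, uniformly in $p$.
- **(A2)** Each equation $\dot x=f_p(x,u)$ is forward complete. Its solutions are uniformly bounded for bounded initial states, inputs and elapsed times.

Inputs are bounded, piecewise continuous and right-continuous. We write $x(t;s,\xi,u)$ for the solution with $x(s)=\xi$. No jump is applied at the starting time $s$.

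**Definition 2.** The system is *ISS from $s$* if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that

$$
|x(t;s,\xi,u)|\le\beta(|\xi|,t-s)+\gamma(\|u\|)\qquad\text{for all }t\ge s,\ \xi,\ u. \tag{1}
$$

It is *ISS* if it is ISS from $t_0=0$. It is *uniformly ISS* if one pair $\beta,\gamma$ works for all $s\ge0$. We add *exponentially, with rate $\lambda>0$,* if $\beta(r,t)=Me^{-\lambda t}r$.

**Definition 3.** Let $W(t,x)$ be a function whose restriction to each strip $t_i\le t<t_{i+1}$ extends continuously to the closed strip. It is a (decreasing) *ISS-Lyapunov function* if there are $\alpha_1,\alpha_2,\alpha_3,\chi\in\mathcal K_\infty$ and $\varphi\in\mathcal P$ such that

$$\alpha_1(|x|)\le W(t,x)\le\alpha_2(|x|),$$

and such that, along every solution, $w(t)=W(t,x(t))$ satisfies:

1. $D^+w(t)\le-\varphi(w(t))$ between jumps, whenever $w(t)\ge\chi(\|u\|)$;
2. $w(t_i)\le w(t_i^-)$ whenever $w(t_i^-)\ge\chi(\|u\|)$;
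3. $w(t_i)\le\alpha_3(\|u\|)$ whenever $w(t_i^-)<\chi(\|u\|)$.

Here $D^+$ is the upper right Dini derivative. We call $W$ *exponential* if $\alpha_1,\alpha_2,\varphi$ are linear.

**Remark 4.** These are the conditions of [1, Def. 11]. There they are written along solutions starting at $t_0$. We impose them along all solutions, as one does when checking them pointwise. For the systems constructed in Theorem 9 the two readings agree, because every point $(t,x)$ lies on a solution starting at $t_0$.

By Lemma 17, an ISS-Lyapunov function exists if and only if the system is uniformly ISS, and likewise in the exponential case. We use this equivalence throughout. It remains to define the classes of signals.

**Definition 5.** The signal is *periodic* if, for some $P\ge1$,

$$
p_P=p_0,\qquad\theta_P\ge\theta_0,\qquad a_{P+i}=a_i\quad(i\ge1).
$$

Let $\mathcal R(n,\varepsilon)$ be the set of $k\ge0$ such that

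$$
p_{k+i}=p_i\ \ (0\le i<n),\qquad \theta_k>\theta_0-\varepsilon,\qquad|\theta_{k+i}-\theta_i|<\varepsilon\ \ (1\le i<n).
$$

The signal is *uniformly recurrent* if, for all $n\ge1$ and $\varepsilon>0$, there is $\ell$ such that every interval $[s,s+\ell]$, $s\ge0$, contains some $t_k$ with $k\in\mathcal R(n,\varepsilon)$.

The conditions on the first dwell time are one-sided because a repetition may begin inside a dwell interval.

**Definition 6.** The *block* $[k,k+n)$ consists of the letters $a_k,\dots,a_{k+n-1}$. It is a *copy* if $p_k=p_0$ and $a_{k+i}=a_i$ for $1\le i<n$. A *piece* is a copy or a single letter.

Let $c(k,m)$ be the least number of pieces into which $[k,k+m)$ can be cut, with $c(k,0)=0$. Put $c(m)=\max_kc(k,m)$. This sequence is subadditive, and the *restart rate* of $\sigma$ is

$$
\varrho(\sigma)=\lim_{m\to\infty}\frac{c(m)}m=\inf_{m\ge1}\frac{c(m)}m .
$$

A nonempty initial part of a piece is again a piece. Hence $c(k,m)$ is nondecreasing in $m$, and

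$$
c(k,j+n)\le c(k,j)+1\qquad\text{if }[k+j,k+j+n)\text{ is a piece}. \tag{2}
$$

## III. Necessary and Sufficient Condition for General Systems

**Theorem 7.** Every system that is ISS along $\sigma$ has an ISS-Lyapunov function if and only if $\sigma$ is periodic.

The necessity proof uses a system whose state points to a position in a prescribed list of letters. The state advances while the signal agrees with the list, and it is sent to zero at a disagreement. We describe the construction first, since Section V uses it again.

Let $b_j=(q_j,\vartheta_j)$, $j\ge0$, be a list of letters, where $q_j$ may also be a stop symbol $\dagger\notin\mathcal M$. Let $r_j,Z_j>0$ satisfy $r_je^{-\vartheta_j}\to\infty$, and let $\iota\in\{1,3\}$. The state is $x=(y,z)\in\mathbb R^2\times\mathbb R$, the input does not enter, and every mode has the flow

$$
\dot y=-y,\qquad\dot z=-z^\iota .
$$

Let $\zeta_j$ be the strictly decreasing solution of the second equation with $\zeta_j(0)=Z_j$. Choose unit vectors $\mathbf e_j$ in pairwise disjoint open sectors $C_j\subset\mathbb R^2\setminus\{0\}$, and put

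$$
\xi_j=(r_j\mathbf e_j,Z_j),\qquad\xi_j^-=\big(r_je^{-\vartheta_j}\mathbf e_j,\zeta_j(\vartheta_j)\big).
$$

Let $O_j$ be any bounded open neighborhood of $\xi_j^-$ on which

$$
y\in C_j,\qquad|y|>\tfrac12r_je^{-\vartheta_j},\qquad z\ne\zeta_j(\theta_i)\ \text{ for all }i\le j\text{ with }\theta_i\ne\vartheta_j. \tag{3}
$$

Take smooth functions $\psi_j,\tilde\psi_j$ with values in $[0,1]$ and compact support in $O_j$, such that $\psi_j(\xi_j^-)=1$ and $\tilde\psi_j=1$ on the support of $\psi_j$. Define

$$
g_p(x)=\sum_{j:\,q_j=p}\big(\psi_j(x)\,r_{j+1}\mathbf e_{j+1},\ \tilde\psi_j(x)\,Z_{j+1}\big). \tag{4}
$$

The sets $O_j$ are disjoint, and each bounded set meets finitely many of them. Thus (A1) and (A2) hold.

**Lemma 8.** This system has the following properties.

(a) If $a_{k+i}=b_{j+i}$ for $0\le i<n$, then the solution with $x(t_k)=\xi_j$ satisfies $x(t_{k+n})=\xi_{j+n}$.

(b) Suppose a solution starting at time $0$ has $x(t_n)\ne0$, where $n\ge1$. Then there is $j$ such that

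$$
x(t_1^-)\in O_j,\qquad q_j=p_0,\qquad b_{j+i}=a_i\ \ (1\le i<n),\qquad|x(t_n)|\le|\xi_{j+n}|.
$$

*Proof.* Part (a) follows from $g_{q_j}(\xi_j^-)=\xi_{j+1}$.

In (b), $x(t_i)\ne0$ for $1\le i\le n$. Hence $x(t_i^-)\in O_{j_i}$ for some $j_i$ with $q_{j_i}=p_{i-1}$. Put $j=j_1$.

For $1\le i<n$ we have $y(t_{i+1}^-)\ne0$, and therefore $\psi_{j_i}(x(t_i^-))>0$. Consequently $y(t_i)\in C_{j_i+1}$ and $z(t_i)=Z_{j_i+1}$. The flow preserves sectors, so $j_{i+1}=j_i+1=j+i$. Moreover $z(t_{i+1}^-)=\zeta_{j+i}(\theta_i)$, and (3) gives $\theta_i=\vartheta_{j+i}$. The norm bound follows from (4). ∎

*Proof of Theorem 7.* **Step 1: sufficiency.** Let $\sigma$ be periodic and put $\Pi=t_{P+1}-t_1$. A time shift shows that (1) holds, with the same $\beta,\gamma$, from every multiple of $\Pi$.

Given $s$, let $s'$ be the first such multiple with $s'\ge s$. Only finitely many modes occur, and $[s,s']$ contains at most $P+1$ jumps. By (A1), (A2) and Gronwall's inequality, there is $\kappa\in\mathcal K_\infty$, independent of $s$, such that $|x(t)|\le\kappa(|\xi|)+\kappa(\|u\|)$ on $[s,s']$. Since $\beta(r,0)\ge r$, we obtain for all $t\ge s$

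$$
|x(t)|\le\beta\big(2\kappa(|\xi|),\max\{t-s-\Pi,0\}\big)+\beta\big(2\kappa(\|u\|),0\big)+\gamma(\|u\|).
$$

By (KL), the system is uniformly ISS.

**Step 2: necessity.** Suppose $\sigma$ is not periodic. Use the construction above with

$$b_j=a_{j+1},\qquad \iota=3,\qquad r_j=(j+1)e^{\vartheta_j}.$$

Then $\zeta_j(t)=(2t+Z_j^{-2})^{-1/2}$, and every solution starting at time $0$ satisfies $|z(t_1^-)|<(2\theta_0)^{-1/2}$. If $\vartheta_j<\theta_0$, choose $Z_j$ so large and $O_j$ so small that $z>(2\theta_0)^{-1/2}$ on $O_j$. Otherwise take $Z_j=1$.

Suppose $|x(0)|\le r$ and $x(t_n)\ne0$. Lemma 8(b) gives an index $P=j+1<2r$ with

$$p_P=p_0,\qquad\theta_P\ge\theta_0,\qquad a_{P+i}=a_i\quad(1\le i<n).$$

There are finitely many such $P$, and $\sigma$ is not periodic. Hence $n$ is bounded in terms of $r$.

Solutions starting in a given ball are therefore uniformly bounded and vanish after a common finite time. If $|x(0)|\le1/2$, the solution is bounded by $|x(0)|$ and vanishes from $t_1$ on. By (KL), the system is ISS.

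By Lemma 8(a), the solution with $x(t_1)=\xi_0$ visits every $\xi_j$ and is unbounded. Thus the system is not uniformly ISS. ∎

This counterexample uses noninvertible jumps and is unstable from a later initial time. The next theorem removes both features. We call $\sigma$ *eventually periodic* if $a_{i+P}=a_i$ for some $P\ge1$ and all large $i$.

**Theorem 9.** Suppose $\mathcal M$ is finite, $p_{i+1}\ne p_i$ for all $i$, and $0<\underline\theta\le\theta_i\le\bar\theta<\infty$. The following are equivalent.

(i) The signal is eventually periodic.

(ii) Every system that is ISS from each $s\ge0$ has an ISS-Lyapunov function.

(iii) Statement (ii) holds for planar systems with complete $C^\infty$ vector fields, identity jumps and no input.

*Proof.* If (i) holds, apply Theorem 7 to a periodic tail. Earlier initial times lie in a bounded interval and are handled as in Step 1 of that proof. This gives (ii), which implies (iii).

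Suppose now that (i) fails.

**Step 1: a limit signal.** Let $\mathsf T$ be the shift on the compact space $(\mathcal M\times[\underline\theta,\bar\theta])^{\mathbb N_0}$. The orbit closure of $\sigma$ carries a $\mathsf T$-invariant probability measure. By Poincaré recurrence, each atom is a periodic point, so no $\mathsf T^j\sigma$ is an atom. Hence $\bigcup_{j,k}\mathsf T^{-k}\{\mathsf T^j\sigma\}$ is a null set.

Choose a signal $\omega$ in the orbit closure outside this set. It has no tail in common with $\sigma$. Switching instants are discontinuities, so for every $\tau\in\mathbb R$ there are intervals, arbitrarily far out, on which $\sigma(s+\tau)\ne\omega(s)$.

**Step 2: detecting disagreement.** Choose smooth $d_p:\mathbb R\to[0,1]$ vanishing exactly on the closure of $\{s\ge0:\omega(s)=p\}$. For $|\tau|\le S$, the integral

$$\int_S^{S'}d_{\sigma(s+\tau)}(s)\,ds$$

is continuous in $\tau$, nondecreasing in $S'$, and positive for large $S'$.

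By compactness, we can choose $S_1=1$, $S_{j+1}\ge S_j+1$ and $\varepsilon_j>0$ such that the integral over $[S_j,S_{j+1}]$ is at least $\varepsilon_j$ for all $|\tau|\le j$. Multiply each $d_p$ by a smooth positive function that exceeds $1/\varepsilon_j$ on $[S_j,S_{j+1}]$ for every $j$. The resulting functions $D_p$ have the same zeros as $d_p$, and

$$
\int_{|\tau|}^\infty D_{\sigma(s+\tau)}(s)\,ds=\infty\qquad\text{for every }\tau\in\mathbb R. \tag{5}
$$

**Step 3: the system.** Let $H$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Let $b$ be a smooth function on the circle with values in $[0,1]$, equal to $1$ near $0$ and to $0$ near $\pi$. In polar coordinates, define mode $p$ by

$$
\dot r=(1+r)H(r-2)b(\phi)-r,\qquad
\dot\phi=H(r-1)\big(b(\phi)D_p(r-3)+\sin^2\phi\big).
$$

This field is smooth, since it equals $-x$ on the unit disc. It is complete, since $-r\le\dot r\le1$. For $r\le2$ we have $\dot r=-r$.

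Suppose a solution under $\sigma$ remains in $r>2$. The ray $\phi=\pi$ is invariant and $\dot\phi\ge\sin^2\phi$. Thus a continuous lift of $\phi$ is bounded and converges to a multiple of $\pi$.

If the limiting direction is $\pi$, then eventually $\dot r=-r$, which is impossible. If it is $0$, then eventually $b(\phi)=1$, and $r$ solves an autonomous scalar equation. There are two cases.

- The radius converges to an equilibrium $r_*<3$. Since $\min_pD_p(r_*-3)>0$, the angle is unbounded.
- The radius reaches $3$. From then on $r(t)-3=t-\tau$ for some $\tau$, and (5) makes the angle unbounded.

Both are contradictions, so every solution enters $r<2$. For a fixed initial time, continuity and compactness bound the entrance time on each ball of initial states. Since $\dot r\le1$, (KL) gives ISS from each initial time.

Under $\omega$, however, $(r,\phi)=(3+t,0)$ is a solution. Choose shifts $\mathsf T^{k_l}\sigma\to\omega$. By continuous dependence on the switching instants, the solutions under $\sigma$ starting from $(3,0)$ at the times $t_{k_l}$ approximate this solution on arbitrarily long intervals. Uniform ISS fails, and so does (iii). ∎

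## IV. Systems with Additive Disturbances

We say that $\Sigma$ has *additive disturbances* if $u=(u',v,w)$, where $v,w$ have the dimension of the state, and

$$
f_p(x,u)=\hat f_p(x,u')+v,\qquad g_p(x,u)=\hat g_p(x,u')+w .
$$

For these systems, an estimate from time $0$ carries information about every later state.

**Theorem 10.** Every system with additive disturbances that is ISS along $\sigma$ has an ISS-Lyapunov function if and only if $\sigma$ is uniformly recurrent.

*Proof.* **Step 1: uniform stability.** Assume (1) for $s=0$. By (A1), there is $\kappa\in\mathcal K_\infty$ with $|\xi|+|\hat f_p(\xi,0)|\le\kappa(|\xi|)$ for all $p$ and $\xi$.

Let $s\in[t_i,t_{i+1})$. If $i\ge1$, start from zero and apply the input

- $0$ on $[0,t_{i-1})$;
- $(0,0,\xi)$ on $[t_{i-1},t_i)$;
- $(0,-\hat f_{p_i}(\xi,0),0)$ on $[t_i,s)$.

If $i=0$, start from $\xi$ and use only the last input. In either case $x(s)=\xi$. Continuing with an arbitrary input $u$ gives

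$$
|x(t;s,\xi,u)|\le\alpha(|\xi|)+\gamma(\|u\|),\qquad\alpha=\beta(\cdot,0)+\gamma\circ\kappa . \tag{6}
$$

**Step 2: sufficiency.** Let $\sigma$ be uniformly recurrent. Fix $r,\varepsilon>0$, and first suppose $|\xi|,\|u\|\le r$. By (6), $|x|\le\bar r:=\alpha(r)+\gamma(r)$. Between jumps, $|\dot x|\le F$ for some $F>0$ depending only on $r$.

Choose $n\ge1$ with $\beta(\bar r,t_n)\le\varepsilon$, and put $\varepsilon'=\varepsilon\min_{i<n}\theta_i/F$. Let $\ell$ correspond to $\mathcal R(n,\varepsilon')$ in Definition 5. Choose $k$ in this set with $t_k\in[s,s+\ell]$. All dwell times are at most $\ell$, so $t_{k+n}\le s+(n+1)\ell$.

Define a time change $\tau$ on $[0,t_n]$, affine on each dwell interval, by

$$
\tau(0)=t_{k+1}-\min\{\theta_k,\theta_0\},\qquad\tau(t_i)=t_{k+i}\quad(1\le i\le n).
$$

Then $|\tau'-1|\le\varepsilon/F$. The function $x\circ\tau$ solves $\Sigma$ from time $0$ with the input

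$$u\circ\tau+\big(0,(\tau'-1)\,\dot x\circ\tau,0\big).$$

Hence $|x(t_{k+n})|\le\varepsilon+\gamma(\|u\|+\varepsilon)$. Applying (6) from $t_{k+n}$, we obtain

$$
|x(t)|\le\alpha\big(2\varepsilon+2\gamma(2\varepsilon)\big)+\tilde\gamma(\|u\|)\qquad\text{for }t\ge s+(n+1)\ell,
$$

where $\tilde\gamma(\nu)=\alpha(2\gamma(2\nu))+\alpha(\nu)+\gamma(\nu)$. If instead $\|u\|>r\ge|\xi|$, then (6) already gives $|x(t)|\le\tilde\gamma(\|u\|)$.

Let $b(r,T)$ be the supremum of $\max\{|x(t)|-\tilde\gamma(\|u\|),0\}$ over all solutions with $|\xi|\le r$ and $t-s\ge T$. We have shown that $b(r,T)\le\alpha(r)$ and that $b(r,T)\to0$ as $T\to\infty$. Uniform ISS follows from (KL).

**Step 3: a counterexample.** Suppose the recurrence condition fails for $\mathcal R=\mathcal R(n,\varepsilon)$. We may decrease $\varepsilon$ so that $\varepsilon<\min_{i<n}\theta_i$. We build a system that switches itself off after recognizing the first $n$ letters.

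Put $Z=\varepsilon^{-1/2}$ and $\zeta(t)=(2t+\varepsilon)^{-1/2}$. Choose smooth functions $m_0,\dots,m_{n-1}:\mathbb R\to[0,1]$ as follows.

- $m_0=1$ on a neighborhood of $(-\infty,(2\theta_0)^{-1/2}]$, and $m_0(\zeta(t))=0$ for $0\le t\le\theta_0-\varepsilon$.
- For $j\ge1$, $m_j=1$ near $\zeta(\theta_j)$, and $m_j(\zeta(t))=0$ for $t\ge0$ with $|t-\theta_j|\ge\varepsilon$.

Let $m_j^p=m_j$ if $p=p_j$, and $m_j^p=0$ otherwise. With $H$ as in the proof of Theorem 9, put $h_1(y)=H(4y-1)$ and $h_2(y)=H(4y-2)$. Both vanish for $y\le1/4$, and $h_2>0$ implies $h_1=1$.

The state is $x=(y_1,\dots,y_n,z)$, measured in the maximum norm. With $y_0:=0$, mode $p$ is

$$
\begin{aligned}
\dot y_j&=-y_j+h_2(y_j)+v_j, &\qquad y_j^+&=h_2(y_n)\big[1-(1-h_2(y_{j-1}))\,m^p_{j-1}(z)\big]+w_j,\\
\dot z&=-z^3+v_{n+1}, & z^+&=Zh_1(y_n)+w_{n+1}.
\end{aligned}
$$

**Step 4: this system is ISS.** Write $\nu=\|u\|$. During a flow, $|y_j|$ stays below the larger of its initial value and $1+\nu$. If that initial value and $\nu$ are at most $1/4$, then $1+\nu$ can be replaced by $\nu$. Similarly, $|z|$ stays below the larger of its initial value and $\nu^{1/3}$. Thus

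$$
|x(t)|\le|x(0)|\mathbf 1_{\{t<t_1\}}+1+Z+\nu+\nu^{1/3}. \tag{7}
$$

Forced and unforced solutions of the $z$-equation separate at speed at most $\nu$. We can therefore choose $\delta\in(0,1/4]$ such that, for $\nu\le\delta$:

- $m_0(z(t_1^-))=1$ for every initial state;
- $m_j(z(t_{j+1}^-))=1$ whenever $1\le j<n$ and $|z(t_j)-Z|\le\delta$.

Let $\nu\le\delta$. If $h_2(y_n(t_i^-))=0$, then $|y(t_i)|\le\nu$. Both cutoffs then vanish at all later jumps, and $|x(t)|\le\nu^{1/3}$ for $t\ge t_{i+1}$.

This happens for some $i\le n+1$. Indeed, suppose $h_2(y_n(t_i^-))>0$ for $1\le i\le n$. Then $|z(t_i)-Z|\le\nu$ for these $i$. The choice of $\delta$ gives, by induction, $|y_i(t_i)|\le\nu$ for $1\le i\le n$. Hence $h_2(y_n(t_{n+1}^-))=0$.

If also $|x(0)|\le\delta$, both cutoffs vanish already at $t_1^-$. Then $|x(t)|\le|x(0)|\mathbf 1_{\{t<t_1\}}+\nu^{1/3}$. Combining these cases with (7) gives, for all initial states and inputs,

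$$
|x(t)|\le\Big(1+\frac{1+Z}\delta\Big)\big(|x(0)|\mathbf 1_{\{t<t_{n+2}\}}+\nu\big)+\nu^{1/3}.
$$

**Step 5: it is not uniformly ISS.** Take $u=0$ and $x(t_k)=(1,\dots,1,Z)$. Let $k'$ be the first element of $\mathcal R$ with $k'\ge k$, or $\infty$ if there is none. We claim that, for $k\le i\le k'$, we have $z(t_i)=Z$ and $y_n(t_i)=1$, and that

$$
y_j(t_i)\ne1\quad\Longrightarrow\quad i-j\ge k\ \text{ and }\ i-j\in\mathcal R(j,\varepsilon).
$$

This holds for $i=k$. Suppose it holds for some $i<k'$. The value $y_j=1$ is an equilibrium of the flow, so $z(t_{i+1})=Z$. The inequality $y_j(t_{i+1})\ne1$ requires $m_{j-1}^{p_i}(\zeta(\theta_i))>0$ and, if $j\ge2$, also $y_{j-1}(t_i)\ne1$. This proves the implication at $i+1$. For $j=n$, its conclusion would give an element of $\mathcal R$ in $[k,k')$. Hence $y_n(t_{i+1})=1$, and the claim follows.

Thus $y_n=1$ on $[t_k,t_{k'+1})$. Uniform ISS would give $k'<\infty$ and $t_{k'+1}-t_k\le T$, with $T$ independent of $k$. Every interval of length $2T$ would then contain a time $t_{k'}$ with $k'\in\mathcal R$. This contradicts the choice of $\mathcal R$. ∎

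## V. Necessary and Sufficient Condition for Exponential ISS

We call $\Sigma$ *linearly bounded* if, for some $L\ge1$,

$$|f_p(x,u)|,\ |g_p(x,u)|\le L(|x|+|u|)\qquad\text{for all }p,x,u.$$

The input need not enter additively.

**Theorem 11.** The following are equivalent.

(i) $\bar\theta<\infty$ and $\varrho(\sigma)=0$.

(ii) Every linearly bounded system that is exponentially ISS along $\sigma$ has an exponential ISS-Lyapunov function.

Under (i), such a system with rate $\lambda$ is uniformly exponentially ISS with every rate $\lambda'\in(0,\lambda)$.

*Proof.* **Step 1: an estimate on pieces.** Let $\bar\theta<\infty$, and let $[k,k+n)$ be a copy. Given a solution $x$ with input $u$, define

$$
\tilde u(t)=u(t_{k+1}^-)\quad(t<t_1),\qquad\tilde u(t)=u(t+t_{k+1}-t_1)\quad(t\ge t_1).
$$

Solve the flow of mode $p_0$ backward for time $\theta_0$ from $x(t_{k+1}^-)$, with the constant input $u(t_{k+1}^-)$. Linear boundedness makes this possible. The resulting point $x_0$ satisfies

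$$
x(t_{k+n})=x(t_n;0,x_0,\tilde u),\qquad|x_0|\le e^{2L\bar\theta}\big(|x(t_k)|+\|u\|\big),\qquad\|\tilde u\|\le\|u\|. \tag{8}
$$

Also $t_n\ge t_{k+n}-t_k-\bar\theta$. Exponential ISS therefore gives

$$
|x(t_{k+n})|\le Ke^{-\lambda(t_{k+n}-t_k)}|x(t_k)|+K\nu, \tag{9}
$$

where $K=\max\{L,M\}e^{(2L+\lambda)\bar\theta}$ and $\nu=\|u\|+\gamma(\|u\|)$. By linear boundedness, (9) also holds for every single letter. It thus holds for all pieces.

**Step 2: (i) implies (ii).** Choose $m_0$ with $c(m_0)<m_0$. Every block of $m_0$ letters contains a copy of length at least two, and hence contains the letter $a_1$. If $m$ is a multiple of $m_0$, every block of $m$ letters therefore has duration $\Delta\ge\theta_1m/m_0$.

Choose such an $m$ with

$$c(m)\ln K\le(\lambda-\lambda')\theta_1m/m_0.$$

Composing (9) along an optimal cutting gives

$$
|x(t_{k+m})|\le K^{c(m)}e^{-\lambda\Delta}|x(t_k)|+mK^m\nu\le e^{-\lambda'\Delta}|x(t_k)|+mK^m\nu .
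$$

Iterate this estimate. The input terms are bounded by a geometric series with ratio $e^{-\lambda'\theta_1}$.

Any interval $[s,t]$ consists of such blocks and at most $m+1$ further dwell intervals, whole or partial. Each of the latter lasts at most $\bar\theta$ and multiplies $|x|+\|u\|$ by at most $(L+1)e^{L\bar\theta}$. This proves uniform exponential ISS with rate $\lambda'$.

**Step 3: (ii) implies (i).** If $\bar\theta=\infty$, take $f_p=g_p=0$. Solutions starting at time $0$ vanish from $t_1$ on, so the system is exponentially ISS. Other solutions remain constant and nonzero for arbitrarily long times, so it is not uniformly ISS.

Now let $\bar\theta<\infty$ and $\varrho=\varrho(\sigma)>0$. Choose $\mu>1$ with $\varrho\ln\mu\ge\bar\theta+1$. For each $m\ge1$, choose $k_m$ with $c(k_m,m)=c(m)\ge\varrho m$.

Form a list $(b_j)$ by writing down the blocks $[k_m,k_m+m)$ in order, each followed by the stop letter $(\dagger,1)$. If position $j$ holds letter $a_{k_m+i}$ of the $m$-th block, give it the label

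$$
\epsilon_j=c(k_m,i+1)-c(k_m,i)\in\{0,1\}.
$$

The labels of the $m$-th block sum to $c(m)$. By (2),

$$
q_j=p_0\ \text{ and }\ b_{j+i}=a_i\ (1\le i<n)\quad\Longrightarrow\quad\epsilon_j+\dots+\epsilon_{j+n-1}\le1. \tag{10}
$$

Use the system of Lemma 8 with $\iota=1$ and $Z_j=r_j$. At the first position of the $m$-th block, set $r_j=me^{m\bar\theta}$. Whenever $q_j\ne\dagger$, set

$$r_{j+1}=\mu^{\epsilon_j}e^{-\vartheta_j}r_j.$$

Then $r_j\ge m$ throughout that block and at its stop letter, so $r_je^{-\vartheta_j}\to\infty$. By (3) and (4), $|g_p(x)|\le3\mu|x|$. The system is therefore linearly bounded.

Suppose a solution starting at time $0$ has $x(t_n)\ne0$. Lemma 8(b), (10) and (3) give

$$
|x(t_n)|\le\sqrt2\,r_{j+n}\le\sqrt2\,\mu\,r_je^{-\vartheta_j}e^{-(t_n-t_1)}\le3\mu e^{-t_n}|x(0)|.
$$

The flow is $\dot x=-x$, so the system is exponentially ISS. By Lemma 8(a), some solution has its norm multiplied by at least $\mu^{c(m)}e^{-m\bar\theta}\ge e^m$ across $[k_m,k_m+m)$. Uniform exponential ISS fails. ∎

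The jump maps just constructed need not be globally Lipschitz. For signals with finitely many letters, the obstruction persists in a much smaller class. We call a system *positively homogeneous* if its flow and jump maps commute with multiplication of $(x,u)$ by positive scalars.

**Theorem 12.** Suppose $\sigma$ has finitely many distinct letters and $\varrho(\sigma)>0$. Then some system in $\mathbb R^4$, with a linear flow and globally Lipschitz, positively homogeneous jumps, is exponentially ISS but has no ISS-Lyapunov function.

*Proof.* **Step 1: encoding the list.** Keep $\mu$ and the labeled list from the preceding proof. Assign distinct positive multiples of $3$, called digits, to the pairs consisting of a letter of $\sigma$ and a label. Write $p(D),\theta(D),\epsilon(D)$ for the data encoded by a digit $D$. Give the stop letter the digit $0$.

Let $B$ be the largest digit plus $2$, and let $D_j$ be the digit at position $j$. Put

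$$
\omega_j=\sum_{i\ge0}D_{j+i}B^{-i},\qquad\Omega=\{\omega_j:j\ge0\}.
$$

Then $0\le\omega_j-D_j\le1-1/B$ and $\omega_{j+1}=B(\omega_j-D_j)$.

Let $\psi:\mathbb R\to[0,1]$ be Lipschitz, equal to $1$ on $[-1+1/B,1-1/B]$, and zero outside $(-1,1)$. Choose $\delta>0$ smaller than every difference between distinct dwell times.

Denote the first state coordinate by $r$, and use the flow $\dot x=-x+(0,0,0,r)$ in every mode. For $r>0$, write $x=r(1,Y,E,\Theta)$. During a flow, $Y$ and $E$ are constant and $\dot\Theta=1$.

Set $g_p(x)=0$ for $r\le0$. For $r>0$, set

$$
g_p(x)=r\!\!\sum_{D\ne0,\ p(D)=p}\!\!\mu^{\epsilon(D)}\,\psi(Y-D)\,\psi(E)\,\psi\Big(\frac{\Theta-\theta(D)}\delta\Big)\Big(1,\ B(Y-D),\ B\big(|E|+\operatorname{dist}(Y,\Omega)\big),\ 0\Big).
$$

At most one term is nonzero. The map is $r$ times a compactly supported Lipschitz function of $(Y,E,\Theta)$. It is therefore globally Lipschitz and positively homogeneous.

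**Step 2: failure of uniformity.** If $q_j\ne\dagger$, the letter $b_j$ maps $r(1,\omega_j,0,0)$ to $\mu^{\epsilon_j}e^{-\vartheta_j}r(1,\omega_{j+1},0,0)$. Across the $m$-th block, $r$ thus grows by a factor of at least $e^m$. Since $\Omega$ is bounded, uniform ISS fails.

**Step 3: exponential ISS.** Suppose a solution starting at time $0$ has $x(t_n)\ne0$. For $0\le i<n$, let $Y_i,E_i$ be its coordinates on $[t_i,t_{i+1})$, and let $D_i'$ be the digit used at $t_{i+1}$. Then $p(D_i')=p_i$, and $\theta(D_i')=\theta_i$ for $i\ge1$.

If $n\ge2$, we have

$$1>|E_{n-1}|\ge B^{n-1}\operatorname{dist}(Y_0,\Omega).$$

Choose $j$ with $|Y_0-\omega_j|<B^{1-n}$. We claim that $D_i'=D_{j+i}$ for $i<n$. If the preceding digits agree, then $|Y_i-\omega_{j+i}|=B^i|Y_0-\omega_j|<1$. Hence $|D_i'-D_{j+i}|<3$, which proves the claim by induction.

By (10), at most one of the first $n$ jumps carries the factor $\mu$. This is also true for $n=1$. Thus $r(t_n)\le\mu e^{-t_n}|x(0)|$. After the first jump, $Y,E,\Theta$ are bounded by a constant whenever $x\ne0$. Exponential ISS follows. ∎

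**Remark 13.** Condition (i) of Theorem 11 has a dwell-time interpretation. Regard the pieces as new modes, of which there may be infinitely many, as in [1]. By (9), they share a decay rate $\lambda$ and an overshoot $K$. Zero restart rate allows $\sigma$ to be written as a switching signal among these modes with arbitrarily large average dwell time. Step 2 of that proof is then the argument of Hespanha and Morse [11].

## VI. Signals with Zero Restart Rate

We first relate the restart rate to covering by long copies. For $N\ge2$, call a letter of a block *$N$-covered* if it lies in a copy of length at least $N$ contained in that block. Let $U_N(m)$ be the largest number of letters that are not $N$-covered, over all blocks of length $m$. This sequence is subadditive, so $d_N=\lim_mU_N(m)/m$ exists.

Let $F_n$ be the upper density of the set of $k$ for which $[k,k+n)$ is a copy. Part (a) below adapts a covering argument of Lenz [7].

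**Theorem 14.** For every signal, the following hold.

(a) If $\varrho(\sigma)=0$, then $d_N=0$ for all $N$. If $\varrho(\sigma)>0$, then $d_N\to1$.

(b) If $\sum_nF_n<\infty$, then $\varrho(\sigma)>0$.

*Proof.* (a) In an optimal cutting, each uncovered letter lies in a piece shorter than $N$. Hence $U_N(m)\le Nc(m)$, which proves the first assertion.

For the second, write $\varrho=\varrho(\sigma)$ and fix $\eta>0$. Choose $C\ge0$ such that $c(l)\le(\varrho+\eta)l+C$ for all $l$. In a block of length $m$, take a minimal family of copies of length at least $N$ whose union is the covered set. No letter belongs to three members, so the family has at most $2m/N$ members.

Truncating each member where the next begins partitions the covered set into pieces. The uncovered letters form at most $m/N+1$ blocks. Therefore

$$
c(m)\le\frac{2m}N+(\varrho+\eta)U_N(m)+C\Big(\frac mN+1\Big).
$$

It follows that $\varrho\le(\varrho+\eta)d_N+(C+2)/N$. Let $N\to\infty$ and then $\eta\to0$.

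(b) Let $I_n(j)$ be $1$ if $[j,j+n)$ is a copy and $0$ otherwise. For $m\ge N$, the number of covered letters in $[k,k+m)$ is at most

$$
\sum_{j=k}^{k+m-1}\Big(NI_N(j)+\sum_{N<n\le m}I_n(j)\Big).
$$

Averaging over $k$ gives

$$d_N\ge1-NF_N-\sum_{n>N}F_n.$$

The sequence $F_n$ is nonincreasing and summable, so the right-hand side is positive for large $N$. Now apply (a). ∎

**Example 15.** In the following signals all dwell times equal $1$.

*(a) Boshernitzan's condition.* Suppose $\sigma$ is the right half of an element of a minimal subshift over a finite alphabet satisfying condition (B) of [8]. This means that, for some ergodic measure, the least frequency $\eta(n)$ of a word of length $n$ satisfies $\limsup n\eta(n)>0$. Sturmian and primitive substitution subshifts are examples.

By [8, Thm. 5], there are lengths $l_j\to\infty$ with the following property. For every subadditive function $F$ on words, $F(w_j)/l_j$ has the same limit for all choices of words $w_j$ of length $l_j$ in the subshift.

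Apply this to the least number of pieces. That number is $1$ on prefixes of $\sigma$, and its maximum over words of length $l_j$ is $c(l_j)$. Hence $\varrho(\sigma)=0$.

*(b) A signal without frequencies.* Let $w_0=a$, $w_1=ab$ and $w_{k+1}=w_kw_{k-1}^{n_k}$, where $n_k|w_{k-1}|\ge10^k|w_k|$. These words are prefixes of a signal $\sigma$. For each $k$, this signal is a concatenation of the words $w_k$ and $w_{k+1}$. Thus $\varrho(\sigma)\le1/|w_k|$ for all $k$, so $\varrho(\sigma)=0$.

The proportions of $b$ in $w_{k+1}$ and $w_{k-1}$ differ by at most $10^{-k}$. They are therefore at most $1/9$ for even indices and at least $1/2-1/9$ for odd indices. Theorem 11 thus applies to a signal for which not even the mode frequencies exist.

*(c) Two schedules in parallel.* Let

$$s_i(\alpha)=\lfloor(i+1)\alpha\rfloor-\lfloor i\alpha\rfloor,$$

and use the four modes $p_i=(s_i(\alpha),s_i(\alpha'))$, with $\alpha=\sqrt2-1$ and $\alpha'=\sqrt3-1$. Each component is Sturmian.

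The block $[k,k+n)$ is a copy exactly when $(k\alpha,k\alpha')$ lies in a certain nondegenerate rectangle of the torus. Its sides are gaps between consecutive points of $\{-i\alpha\}_{0\le i\le n}$ and of $\{-i\alpha'\}_{0\le i\le n}$. Both numbers are badly approximable, so these gaps are $O(1/n)$.

Since $1,\alpha,\alpha'$ are rationally independent, equidistribution gives $F_n=O(n^{-2})$. By Theorem 14, $\varrho(\sigma)>0$. Minimality of the torus rotation shows that the signal is nevertheless uniformly recurrent.

For unit dwell times, periodic signals have bounded $c(m)$. Zero restart rate in turn implies uniform recurrence, since $c(m)<m/N$ forces a copy longer than $N$ in every block of length $m$. By Example 15, the three classes in Table I are strictly nested for such signals.

Along Sturmian signals we can drop the exponential hypothesis for homogeneous systems. This contrasts with the almost periodic linear example of [4]. The proof uses a factorization into prefixes and single letters; exact factorizations into prefixes are studied in [13].

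**Theorem 16.** Suppose the letter sequence of $\sigma$ is a Sturmian word on any two letters. Then every positively homogeneous ISS system, and in particular every linear one, is uniformly exponentially ISS. It therefore has an exponential ISS-Lyapunov function.

*Proof.* A Sturmian word is uniformly recurrent, is not eventually periodic, and has exactly $n+1$ factors of length $n$ [12, Ch. 2]. Exactly one of these factors is *right special*, meaning that it occurs followed by either letter. Let $P_n$ be the prefix of length $n$.

**Step 1: a factorization.** Infinitely many $P_n$ are right special. Otherwise, a second occurrence of a sufficiently long prefix would extend to a repetition of all of $\sigma$.

If $P_n$ is right special, its consecutive occurrences start at most $n+1$ positions apart. Indeed, suppose $n+1$ consecutive positions all start other factors of length $n$. Two of these factors coincide. Each intervening factor has a unique extension, so $\sigma$ would be eventually periodic.

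For any fixed $N\ge2$, occurrences of a sufficiently long prefix are at least $N$ positions apart. Otherwise arbitrarily long prefixes, and hence $\sigma$, would have a period smaller than $N$.

Cut $\sigma$ at the occurrences of a sufficiently long right special prefix $P_n$. Each resulting block has length in $[N,n+1]$ and consists of a copy followed by one letter.

**Step 2: contraction.** By (A1) and homogeneity, the maps are globally Lipschitz and hence linearly bounded. Homogeneity also gives

$$|x(t;0,x_0,0)|\le\beta(1,t)|x_0|.$$

By (8), each block from Step 1 multiplies the norm of an unforced solution by at most $Le^{3L\bar\theta}\beta(1,t_{N-1})$. Choose $N$ so that this is at most $1/2$.

The blocks have bounded length. By Gronwall's inequality, an input changes the solution during one block by at most $C\|u\|$, with $C$ independent of the block. Thus each block satisfies

$$|x_{\rm end}|\le\tfrac12|x_{\rm start}|+C\|u\|.$$

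Iterating, and bounding incomplete blocks as in Theorem 11, proves the claim. ∎

## VII. Conclusion

We determined the switching signals along which ISS from one initial time has a Lyapunov characterization, for systems with time-invariant modes. They are the periodic signals for general systems and the uniformly recurrent signals for systems with additive disturbances. For exponential ISS of linearly bounded systems, they are the signals with bounded dwell times and zero restart rate. Theorems 11 and 16 give sufficient conditions for linear systems with arbitrary input matrices. We have not determined the exact class of signals for those systems.

## VIII. Appendix: A Technical Lemma

The first equivalence below is essentially [2, Thms. 1 and 2]. We include a proof to cover our assumptions and the exponential case. It follows the robustification method of Sontag and Wang [14].

**Lemma 17.** A system has an ISS-Lyapunov function if and only if it is uniformly ISS. It has an exponential one if and only if it is uniformly exponentially ISS.

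*Proof.* Let $W$ be an ISS-Lyapunov function, and put $\bar\chi=\max\{\chi(\|u\|),\alpha_3(\|u\|)\}$. Along a solution, $\max\{w,\bar\chi\}$ is nonincreasing. While $w>\bar\chi$, we have $D^+w\le-\varphi(w)$ between jumps. Comparison gives

$$w(t)\le\max\{\tilde\beta(w(s),t-s),\bar\chi\},$$

where $\tilde\beta\in\mathcal{KL}$ depends only on $\varphi$ and is exponential if $\varphi$ is linear. The bounds on $W$ now give the required estimate.

Conversely, assume (1) for all $s$. Put $\alpha=\beta(\cdot,0)+\mathrm{id}$, and choose a locally Lipschitz $\eta\in\mathcal K_\infty$ with $\gamma\circ\eta\circ\alpha\le\mathrm{id}/4$. Let $y(t;s,\xi,d)$ be the solution under the feedback $u=\eta(|y|)d$, where $\|d\|\le1$.

Suppose $\xi\ne0$ and $t_*$ is the first time at which $|y(t_*)|\ge\alpha(|\xi|)$. The value $y(t_*)$ depends only on the input on $[s,t_*)$. Hence (1) gives $|y(t_*)|\le\beta(|\xi|,0)+|\xi|/4$, a contradiction. Thus $y$ is global, and

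$$
|y(t)|\le\beta(|\xi|,t-s)+|\xi|/4 .
$$

In particular, the bound $|y|\le r$ is halved within a time depending only on $r$. Iteration and (KL) give $|y(t)|\le\hat\beta(|\xi|,t-s)$ for some $\hat\beta\in\mathcal{KL}$. If $\beta$ is exponential, the halving time is constant and $\hat\beta$ can be taken exponential.

By [15, Prop. 7], there are $\alpha_1,\alpha_2\in\mathcal K_\infty$ and $\lambda>0$ such that

$$\alpha_1(\hat\beta(r,t))\le\alpha_2(r)e^{-2\lambda t}.$$

In the exponential case we take $\alpha_1,\alpha_2$ linear. Define

$$
W(s,\xi)=\sup_{t\ge s,\ \|d\|\le1}e^{\lambda(t-s)}\alpha_1\big(|y(t;s,\xi,d)|\big).
$$

Then $\alpha_1(|\xi|)\le W(s,\xi)\le\alpha_2(|\xi|)$. For $s'\ge s$,

$$
W(s,\xi)=\sup_d\max\Big\{\sup_{s\le t\le s'}e^{\lambda(t-s)}\alpha_1(|y(t)|),\ e^{\lambda(s'-s)}W(s',y(s'))\Big\}. \tag{11}
$$

Fix a dwell interval for $s$ and a bounded set for $\xi$. Terms with $t-s\ge T$ are at most $\alpha_2(|\xi|)e^{-\lambda T}$. The remaining terms are equicontinuous in $\xi$, by (A1) and Gronwall's inequality. Thus $W$ is uniformly continuous in $\xi$, uniformly in $s$.

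For $s,s'$ in that dwell interval, $|y(t)-\xi|=O(s'-s)$ on $[s,s']$. Equation (11) then gives uniform continuity in time as well. Hence $W$ extends continuously to each closed strip.

Finally, let $\chi(\nu)=\alpha_2(\eta^{-1}(2\nu))$. If $u\ne0$ and $W(t,x(t))\ge\chi(\|u\|)$, then $\eta(|x(t)|)\ge2\|u\|$. Locally, the solution is therefore a feedback solution with $d=u/\eta(|x|)$. The same holds just before and across a jump when the left limit satisfies this inequality. For $u=0$, take $d=0$.

Equation (11) now gives conditions 1 and 2 of Definition 3, with $\varphi(r)=\lambda r$. Condition 3 follows from (A1) and the bounds on $W$. ∎
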